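# Thin-Plate Spline Discrepancy for Domain Adaptation Regression with Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the neural tangent kernel (NTK) discrepancy in the domain adaptation bound of Wu et al. can be weakened. We consider squared loss, inputs on the unit sphere, and functions of bounded norm in the RKHS of an infinitely wide ReLU network with at least two hidden layers. If the source error may be multiplied by $1+\gamma$ for a fixed $\gamma>0$, the NTK maximum mean discrepancy (MMD) can be replaced by the MMD of the thin-plate spline kernel, which behaves like $\|x-x'\|^2\log\|x-x'\|$. Up to constants, this discrepancy never exceeds the NTK-MMD and can be as small as its square. The constants depend on the depth but not on the input dimension. A matching lower bound shows that, among dot-product kernels with almost decreasing Taylor coefficients, the thin-plate kernel is the smallest that gives such a dimension-free bound. We also settle the comparison with hidden-layer discrepancies at initialization. With noiseless source labels and no target labels, a discrepancy of $\varepsilon$ gives minimax target error of order $\varepsilon$ for the NTK, and of order $\varepsilon^{2/3}$ for a Gaussian kernel on any hidden layer.

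## 1 Introduction

Domain adaptation bounds control the target error by the source error and a discrepancy between the domains [2, 3]. For neural networks, a common discrepancy is the MMD [5] between hidden-layer features [6]. In their work on distribution-informed neural networks (DINO), Wu et al. [1] argue for the MMD of the neural tangent kernel $\Theta$ instead, and they state a generalization bound that is linear in it. This raises two questions. How much is lost by using a hidden layer? And is the NTK discrepancy needed, or does a smaller one suffice?

One might expect that no kernel smoother than $\Theta$ will do, since the square of an error function $f$ is in general as rough as $f$. This is correct when the source error has coefficient exactly one (Proposition 4.5). It fails once the coefficient is $1+\gamma$.

To see why, write $f=F+h$, where $F$ is slowly varying and $h$ is a small, rapidly varying detail. The roughness of $f^2$ comes from the term $2Fh$. Where $|F|\gg|h|$, this term is a small fraction of $f^2$, so the factor $1+\gamma$ absorbs it. Elsewhere it is of order $h^2$, which a smoother kernel can control. The difficulty is to separate the two regions, at all scales at once, without a cost that grows with the dimension. We do so with an algebraic identity for positive semidefinite kernels.

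In the setting of Section 3, our contributions are as follows.

- *Improved Bound:* For all finite measures $P,Q$ on a sphere of any dimension,
$$\big|\,\|f\|_{L^2(Q)}-\|f\|_{L^2(P)}\big|^2\le C\,\|f\|_\Theta^2\;\mathrm{MMD}_T(P,Q),$$
where $T$ is the thin-plate kernel. This gives a bound for distribution-informed networks with arbitrary bounded distribution factors.

- *Matching Lower Bound:* A dot-product kernel with almost decreasing coefficients gives a dimension-free linear bound if and only if its coefficients dominate those of $T$ up to a constant.

- *Exact Exponents:* For every kernel with power-law coefficients, we determine the noiseless minimax target error as a function of its MMD. Hidden-layer discrepancies have exponent $2/3$, and the NTK has exponent $1$.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the results, Section 5 gives separating examples, and Section 6 concludes. All proofs are in the appendix.

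## 2 Related Work

### 2.1 Domain Adaptation

Three lines of work are close to ours.

(1) *Additive kernel bounds.* The discrepancy of [3, 4] is the largest difference of losses over a hypothesis class. For squared loss and an RKHS with kernel $K$, Viering et al. [7] bound it by the MMD of $K^2$. Staib and Jegelka [8] prove the corresponding product inequality for Gaussian kernels. These are the closest results we know. They place $f^2$ itself in the test space. For the NTK they give $\mathrm{MMD}_{\Theta^2}$, which is equivalent to $\mathrm{MMD}_\Theta$.

(2) *Localization.* Zhang et al. [9] show that restricting to hypotheses with small source error can greatly reduce a discrepancy. We share this motivation. Their discrepancy is a supremum over a source-dependent class, whereas we obtain the gain from one fixed kernel.

(3) *Other measures of shift.* Wasserstein bounds [10] apply to disjoint supports. Section 5 gives pairs on which $\mathrm{MMD}_T$ is polynomially smaller than both the Wasserstein distance and $\mathrm{MMD}_\Theta$. Sharp rates for kernel regression are known under assumptions on the density ratio [11], which we do not make.

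### 2.2 Overparameterized Neural Networks

The NTK was introduced in [12], and its ReLU form uses the arc-cosine kernels of [13]. On the sphere, its RKHS equals that of the Laplace kernel [14, 15, 16]. Ding et al. [17] compare the MMDs of a shallow NTK and the Laplace kernel. The one fact we take from this literature is the coefficient estimate of Chen and Xu [14].

The thin-plate kernel is due to Duchon [18]. Our proof uses a paraproduct decomposition in the sense of Bony [20]. Lemma A.2 was suggested by the counting arguments behind finite de Finetti theorems [21].

## 3 Preliminaries

### 3.1 Notation and Neural Network Architecture

Inputs lie on $\mathbb S^{d-1}$ with $d\ge2$, and $z=\langle x,x'\rangle$. A *dot-product kernel* is a series $K=\sum_{n\ge0}b_nz^n$ with nonnegative summable coefficients. Its RKHS is $\mathcal H_K$, with norm $\|\cdot\|_K$. For a finite signed measure $\nu$ and any continuous positive semidefinite (PSD) kernel $K$, put
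$$\|\nu\|_K^2=\iint K\,d\nu\,d\nu,\qquad \mathrm{MMD}_K(P,Q)=\|Q-P\|_K .$$
Constants $c,C>0$, including those implicit in $\asymp$, may depend on the kernels involved. They never depend on $d$, on the measures, or on $f$.

Let $\kappa(z)=\pi^{-1}\big(\sqrt{1-z^2}+z(\pi-\arccos z)\big)$. The kernels of an infinitely wide, bias-free, fully connected ReLU network at initialization are
$$\kappa_0=\Theta_0=z,\qquad \kappa_l=\kappa(\kappa_{l-1}),\qquad \Theta_l=\kappa_l+\Theta_{l-1}\,\kappa'(\kappa_{l-1}).$$
Here $\kappa_l$ is the inner product of the features in hidden layer $l$. We fix the number $L\ge2$ of hidden layers and write $\Theta=\Theta_L$.

### 3.2 Discrepancy Measures

A *hidden-layer kernel* is one of the following, or a finite positive combination of them:

- the linear kernel $\kappa_l$ on a layer $l\ge2$;
- the Gaussian kernel $\exp((\kappa_l-1)/\sigma^2)$ on a layer $l\ge1$.

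This covers multi-layer, multi-bandwidth discrepancies of the type used in [6]. The *thin-plate kernel* is
$$T=1+2z+(1-z)\log(1-z)=1+z+\sum_{n\ge2}\frac{z^n}{n(n-1)} .$$
Since $1-z=\|x-x'\|^2/2$, it equals $\|x-x'\|^2\log\|x-x'\|$ plus an affine function of $z$.

A dot-product kernel has *order* $s>0$ if $b_n\asymp(n+1)^{-1-s}$ for all $n\ge0$. A larger order means a smoother kernel and, up to constants, a smaller MMD.

**Lemma 3.1.** *The kernel $\Theta$ has order $1/2$, the kernel $T$ has order $1$, and every hidden-layer kernel has order $3/2$.*

**Definition 3.2.** A dot-product kernel $K$ *certifies transfer* if there are constants $C_1,C_2$ such that
$$\mathbb E_Qf^2\le C_1\,\mathbb E_Pf^2+C_2\,\|f\|_\Theta^2\,\mathrm{MMD}_K(P,Q)$$
for all $d\ge2$, all probability measures $P,Q$ on $\mathbb S^{d-1}$, and all $f\in\mathcal H_\Theta$.

Here $P$ and $Q$ are the source and target input distributions, and $f$ is the difference between a predictor and the labeling function.

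## 4 The Thin-Plate Discrepancy

### 4.1 Generalization Bound

**Theorem 4.1.** *There is a constant $C$, depending only on $L$, such that for all $d\ge2$, all finite nonnegative measures $P,Q$ on $\mathbb S^{d-1}$, and all $f\in\mathcal H_\Theta$,*
$$\big|\,\|f\|_{L^2(Q)}-\|f\|_{L^2(P)}\big|^2\le C\|f\|_\Theta^2\,\mathrm{MMD}_T(P,Q).\tag{1}$$
*In particular, for every $\gamma\in(0,1]$,*
$$\int f^2dQ\le(1+\gamma)\int f^2dP+\frac{2C}{\gamma}\|f\|_\Theta^2\,\mathrm{MMD}_T(P,Q).$$

The measures need not be normalized, which lets us treat the networks of [1]. Such a network predicts $f(x)g_r(x)$ in domain $r\in\{\mathrm{src},\mathrm{tgt}\}$, where $g_r$ is the distribution factor. Let $x_i$ be the labeled inputs, $y_i$ their labels and $r_i$ their domains. Let $w_i\ge0$ be weights; the choice in [1] is $\alpha/n_{\rm src}$ for source points and $(1-\alpha)/n^l_{\rm tgt}$ for target points. Define
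$$\hat{\mathcal L}(f)=\sum_iw_i\big(f(x_i)g_{r_i}(x_i)-y_i\big)^2,\qquad \mathcal E(f)=\mathbb E_{\mathbb P^{\rm tgt}}\big(f(x)g_{\rm tgt}(x)-y\big)^2,$$
$$\hat P=\sum_iw_i\,g_{r_i}(x_i)^2\,\delta_{x_i},\qquad Q=g_{\rm tgt}^2\,\mathbb P_X^{\rm tgt}.$$

**Corollary 4.2.** *For every sample, all bounded measurable $g_{\rm src},g_{\rm tgt}$, and all continuous $f,f^*$ with $f-f^*\in\mathcal H_\Theta$,*
$$\sqrt{\mathcal E(f)}\le\sqrt{\hat{\mathcal L}(f)}+\sqrt{\mathcal E(f^*)}+\sqrt{\hat{\mathcal L}(f^*)}+C\|f-f^*\|_\Theta\sqrt{\mathrm{MMD}_T(\hat P,Q)} .$$

The inequality is deterministic, so $f$ and the distribution factors may depend on the data.

### 4.2 Optimality of the Kernel

A sequence $(b_n)$ is *almost decreasing* if there is a constant $C$ with $b_m\le Cb_n$ whenever $m\ge n$. The coefficients of a kernel of any order $s$ have this property.

**Theorem 4.3.** *Let $K=\sum b_nz^n$ be a dot-product kernel with almost decreasing coefficients. Then $K$ certifies transfer if and only if $\inf_n(n+1)^2b_n>0$. In that case $\mathrm{MMD}_K(P,Q)\ge c\,\mathrm{MMD}_T(P,Q)$ for all $P,Q$.*

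Thus Theorem 4.1 cannot be improved within this family, even by a slowly varying factor in the coefficients, and however large we allow $C_1$ to be.

### 4.3 Hidden-Layer Discrepancies

Consider a learner that receives $P$, $Q$, and the values of the labeling function $f^*$ on the whole support of $P$. Its minimax target error on $\mathbb S^{d-1}$ is
$$\mathfrak R_{K,d}(\varepsilon)=\inf_{\hat f}\ \sup_{\mathrm{MMD}_K(P,Q)\le\varepsilon}\ \sup_{\|f^*\|_\Theta\le1}\mathbb E_Q(\hat f-f^*)^2 ,$$
where $P,Q$ range over probability measures.

**Theorem 4.4.** *Let $K$ have order $s>0$. For probability measures, (1) holds with $\mathrm{MMD}_T$ replaced by $\mathrm{MMD}_K^{\min\{1,1/s\}}$. Moreover, uniformly in $d\ge2$ and $\varepsilon\in(0,1]$,*
$$\mathfrak R_{K,d}(\varepsilon)\asymp\varepsilon^{\min\{1,1/s\}} .$$

| Kernel in the MMD | Order | Minimax target error |
|---|---|---|
| NTK [1] | $1/2$ | $\varepsilon$ |
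| Thin-plate | $1$ | $\varepsilon$ |
| Hidden-layer | $3/2$ | $\varepsilon^{2/3}$ |

This confirms the preference of [1] for the NTK over hidden layers and measures the gap. It also shows that the threshold for a linear bound lies halfway between the two orders.

### 4.4 Discussion

The factor $1+\gamma$ is essential to the improvement.

**Proposition 4.5.** *For all probability measures $P,Q$,*
$$\sup_{\|f\|_\Theta\le1}\big(\mathbb E_Qf^2-\mathbb E_Pf^2\big)\asymp\mathrm{MMD}_\Theta(P,Q).$$

So for $\gamma=0$, the discrepancy proposed in [1] is optimal for every pair of domains.

**Remark.** Theorem 4.5 of [1] contains no comparator $f^*$, but a label-free discrepancy needs one. Take equal input distributions, $g_r\equiv1$, source labels $0$, target labels $1$, and $f=0$. That bound then reads $1\le1-\alpha+\Omega$, which is false unless its complexity term satisfies $\Omega\ge\alpha$. We therefore use Proposition 4.5 as the form of the NTK bound to be improved.

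## 5 Examples

The same coefficient estimate shows that $|f(x)-f(x')|^2\le C\|f\|_\Theta^2\|x-x'\|$. By coupling, (1) therefore also holds for probability measures with the Wasserstein distance $W_1$ in place of $\mathrm{MMD}_T$. The next result compares the three discrepancies.

**Proposition 5.1.** *For all probability measures,*
$$c\,\mathrm{MMD}_\Theta^2\le\mathrm{MMD}_T\le C\,\mathrm{MMD}_\Theta .$$
*For each integer $M\ge2$ and $h=1/M$, there are*

*(a) a pair on $\mathbb S^1$ with $\mathrm{MMD}_\Theta\asymp h^{1/2}$ and $\mathrm{MMD}_T\asymp h$;*

*(b) a pair on $\mathbb S^{2M-1}$ with $\mathrm{MMD}_\Theta\asymp W_1\asymp h$ and $\mathrm{MMD}_T\asymp h^{3/2}$.*

In (a), the source is a single point, and the target splits its mass between two neighbors at angular distance $h$. The pair in (b) averages $M$ orthogonal copies of (a).

## 6 Conclusion

For wide ReLU networks on the sphere, the NTK discrepancy is optimal only when the source error has coefficient one. Any fixed slack allows the thin-plate discrepancy, which is minimal among dot-product kernels with almost decreasing coefficients. Hidden-layer discrepancies are smoother than this threshold and have exponent $2/3$.

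**Limitations:** The kernels are those of infinitely wide networks at initialization, so learned features are not covered. We do not track the dependence on depth. The lower bound in Theorem 4.3 uses growing dimension, while that in Theorem 4.4 already holds on the circle. Our gain concerns the shift between domains, and we do not claim a smaller sampling error.

## A Appendix

Appendix A.1 collects notation, and A.2 proves Lemma 3.1. Appendices A.3 and A.4 prove the upper bound. Appendices A.5–A.7 prove the lower bounds and comparisons.

### A.1 Notation

Write $K\preceq K'$ if $K'-K$ is PSD. For dot-product kernels, this follows from a coefficientwise inequality. For a function $g$, let $[g](x,x')=g(x)g(x')$. We use the following standard facts [19].

- The order $\preceq$ is preserved under multiplication by a PSD kernel, and $K\preceq K'$ implies $\|\nu\|_K\le\|\nu\|_{K'}$.
- We have $\|g\|_K\le a$ if and only if $[g]\preceq a^2K$.
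- We have $[gh]=[g][h]$ and $\|g\nu\|_K=\|\nu\|_{[g]K}$.
- If $K=\sum_jK_j$, then $\|g\|_K^2$ is the minimum of $\sum_j\|g_j\|_{K_j}^2$ over decompositions $g=\sum_j g_j$.
- For positive $\lambda_i$, Cauchy–Schwarz gives $[\sum g_i]\preceq(\sum\lambda_i)\sum[g_i]/\lambda_i$.
- We have $\|\nu\|_K\le|\nu|(\mathbb S^{d-1})\,\sup_xK(x,x)^{1/2}$.

### A.2 Proof of Lemma 3.1

*Proof.* The claim for $T$ follows from its series. All inequalities below are coefficientwise.

We have $\kappa'=\frac12+\frac1\pi\arcsin z$ and $\kappa(0)=1/\pi$. So the coefficients of $\kappa$ are positive at $n=0,1$ and are $\asymp n^{-5/2}$ at even $n\ge2$.

*The NTK.* The even coefficients of $\Theta_1=\kappa+z\kappa'$ are at least $c(n+1)^{-3/2}$. Since $\kappa'(\kappa)\ge\frac12+\kappa/\pi\ge c(1+z)$, we get $\Theta_2\ge c(1+z)\Theta_1$. Also $\Theta_l\ge\Theta_{l-1}/2$. This proves the lower estimate. The upper estimate is [14, Theorem 8] with zero bias: for every fixed $l\ge1$, the $n$-th coefficient of $\Theta_l$ is $O(n^{-3/2})$.

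*Hidden layers.* Induction and the chain rule give $\Theta_l\ge z\kappa_l'$. Hence the coefficients of $\kappa_l$ are $O(n^{-5/2})$. The norm $\sup_n(n+1)^{5/2}|b_n|$ is submultiplicative up to a constant, so the same estimate holds for $\exp((\kappa_l-1)/\sigma^2)$.

For the lower estimate, note that $\kappa_2\ge c\kappa^2$ and $\kappa_{l+1}\ge\kappa_l/2$. Also $\exp((\kappa_l-1)/\sigma^2)\ge c\kappa_l^2$. So every hidden-layer kernel is at least $c\kappa^2\ge c'(1+z)\kappa$, whose coefficients are $\asymp(n+1)^{-5/2}$. ∎

### A.3 Three Kernel Inequalities

Let $B_0=1$. For $j\ge1$, let $B_j$ be the average of $z^n$ over $4^{j-1}\le n<4^j$. Define
$$A_j=\sum_{i=0}^j2^{-i-1}B_i,\qquad R_j=4^{-j}\sum_{n\ge0}e^{-n/4^j}z^n,\qquad m_j=\lfloor4^j/8\rfloor,\qquad S_j=z^{m_j}R_j .$$
The kernel $A_\infty$ has order $1/2$. Fix $\tau\in(0,1/20]$ and put $r_j=\lfloor\tau2^j\rfloor$. Constants in A.3 and A.4 do not depend on $\tau$.

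**Lemma A.1.** *For all $j\ge0$:*

*(a) $z^nR_j\preceq e^2R_j$ for $0\le n\le2\cdot4^j$, and $A_j^qR_j\preceq e^2R_j$ for $0\le q\le2^j$.*

*(b) $S_j\preceq3A_j^qR_j$ for $0\le q\le r_j$.*

*(c) $B_j\preceq4S_j$, and $R_kB_j\preceq8z^{m_j}S_j$ for $k<j$.*

*(d) $\sum_j4^{-j}R_j\preceq CT$.*

*Proof.* We compare coefficients. Write $R_j(n)=4^{-j}e^{-n/4^j}$ for the $n$-th coefficient of $R_j$.

(a) Any polynomial $G$ with nonnegative coefficients satisfies $GR_j\preceq G(e^{4^{-j}})R_j$. This gives the first claim. For the second, use $e^u\le1+2u$ on $[0,1]$ to get
$$A_j(e^{4^{-j}})\le\sum_{i\le j}2^{-i-1}(1+2\cdot4^{i-j})\le1+2^{1-j}.$$

(b) We have $A_j(1)=1-2^{-j-1}$ and $A_j'(1)\le2^j$. So the coefficients of $A_j^q$ sum to at least $1-\tau/2$, and $(A_j^q)'(1)\le\tau4^j$. By Markov's inequality, the coefficients of degree above $m_j$ sum to at most $8\tau$. Those of degree at most $m_j$ therefore sum to at least $1/2$.

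For $n\ge m_j$, the $n$-th coefficient of $A_j^qR_j$ is thus at least $R_j(n)/2$. That of $S_j$ is at most $e^{1/8}R_j(n)$, and it vanishes for $n<m_j$.

(c) The case $j=0$ is immediate. For $j\ge1$, the nonzero coefficients of $B_j$ equal $\frac434^{-j}$. At those degrees, $S_j$ has coefficients at least $4^{-j}/e$. This proves the first claim.

Next, $\sum_{n\ge l}R_k(n)\le2e^{-l/4^k}$. So the $n$-th coefficient of $R_kB_j$ is at most
$$\tfrac83\,4^{-j}e^{-(n-4^j)_+/4^k}\le8R_j(n),$$
and it vanishes for $n<4^{j-1}$. Since $2m_j\le4^{j-1}$, the second claim follows.

(d) The $n$-th coefficient is $\sum_j16^{-j}e^{-n/4^j}\le C(n+1)^{-2}$. ∎

The next lemma replaces a cutoff. Applied with $\Phi=[F]$, it splits multiplication by $F$ into a small part and a part divisible by $F^2$.

**Lemma A.2.** *Let $K=\Phi+\Psi$ with $\Phi,\Psi$ PSD, and let $r\ge0$ be an integer. Then*
$$\Phi K^r\preceq\frac2{r+1}K^{r+1}+\Phi^2W,\qquad W=\Phi\sum_{q=0}^{r-2}(q+1)\Psi^qK^{r-2-q},$$
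*where $W=0$ if $r\le1$.*

*Proof.* Expand $(\Phi+\Psi)^r$ into words. Group the words containing at least two letters $\Phi$ by the position $q+2$ of the second one. This gives
$$K^r=\Psi^r+r\Phi\Psi^{r-1}+\Phi W,$$
where the middle term is absent if $r=0$. Multiply by $\Phi$. The binomial expansion of $K^{r+1}$ shows that $\Phi\Psi^r+r\Phi^2\Psi^{r-1}\preceq\frac2{r+1}K^{r+1}$. ∎

Now fix $f$ with $\|f\|_{A_\infty}\le1$. Decompose $f=\sum_jf_j$, where $f_j$ has norm $c_j$ in the RKHS of $2^{-j-1}B_j$ and $\sum c_j^2\le1$. Put $\lambda_j=c_j2^{-j/2}$ and $F_j=\sum_{i\le j}f_i$. Then, for $k<j$,
$$[f_j]\preceq\lambda_j^2B_j,\qquad[F_j]\preceq A_j,\qquad[F_j-F_k]\preceq A_j-A_k.\tag{2}$$
The first two relations hold for all $j\ge0$, and they give $|f_j|\le\lambda_j$ and $|F_j|\le1$.

Let $W_k$ be the kernel of Lemma A.2 for $K=A_k$, $\Phi=[F_k]$ and $r=r_k$. Set
$$U_k=2^{-k}W_kR_k,\qquad U_{<j}=\sum_{k<j}U_k .$$
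The following estimate does not grow with the number of scales.

**Lemma A.3.** *For all $j\ge1$, we have $U_{<j}B_j\preceq C\tau S_j$. In particular, $U_{<j}(x,x)\le C\tau$ for all $x$.*

*Proof.* Fix $j$, and write $m=m_j$, $\Phi=[F_j]/2$ and $\Psi=A_j-\Phi$. For $k<j$, put $D_k=F_j-F_k$. Using $[g\pm h]\preceq2[g]+2[h]$ and (2), we get
$$[F_k]\preceq4\Phi+2[D_k],\qquad A_k-[F_k]\preceq A_j-[D_k]-[F_k]\preceq\Psi\preceq A_j .$$
Only indices with $r_k\ge2$ contribute to $U_{<j}$. For these,
$$W_k\preceq4\Phi\sum_{q=0}^{r_k-2}(q+1)\Psi^qA_j^{r_k-2-q}+r_k^2[D_k]A_j^{r_k-2}.$$
Multiply by $2^{-k}R_kB_j$ and apply Lemma A.1(c). Then remove the powers of $A_j$ with Lemma A.1(a), and sum over $k$. This yields $U_{<j}B_j\preceq C(\mathrm I+\mathrm{II})$, where
$$\mathrm I=z^mS_j\,\Phi\sum_{k<j}2^{-k}\sum_{q=0}^{r_k-2}(q+1)\Psi^q,\qquad\mathrm{II}=z^mS_j\sum_{k<j}2^{-k}r_k^2[D_k].$$

*Term I.* The condition $r_k\ge q+2$ implies $2^{-k}\le\tau/(q+2)$. After summing over $k$, the coefficient of each $\Psi^q$ is therefore at most $2\tau$, and only $q<r_j$ occurs. In the $q$-th term, Lemma A.1(b) gives $S_j\preceq3A_j^{r_j-1-q}R_j$. Since $\Phi=A_j-\Psi$, the resulting sum telescopes:
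$$\mathrm I\preceq6\tau z^mR_j\sum_{q=0}^{r_j-1}\Phi\Psi^qA_j^{r_j-1-q}=6\tau z^mR_j\big(A_j^{r_j}-\Psi^{r_j}\big)\preceq6e^2\tau S_j .$$

*Term II.* Let $\Lambda_k=\sum_{i>k}\lambda_i$. By Cauchy–Schwarz and (2),
$$[D_k]\preceq\Lambda_k\sum_{k<i\le j}\lambda_iB_i .$$
For $i\le j$, Lemma A.1(a) gives $z^mB_iS_j\preceq e^2S_j$. Hence $\mathrm{II}\preceq e^2\tau^2\big(\sum_k2^k\Lambda_k^2\big)S_j$. By Young's convolution inequality,
$$\sum_k2^k\Lambda_k^2=\sum_k\Big(\sum_{i>k}2^{-(i-k)/2}c_i\Big)^2\le C .$$

This proves the first claim. For the second, evaluate at $x=x'$, where $B_j=1$ and $S_j\le2$. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* By Lemma 3.1, $\Theta\preceq CA_\infty$. After rescaling we may assume $\|f\|_{A_\infty}\le1$ and use the notation of A.3. Put
$$\mu=Q-P,\qquad\varepsilon=\|\mu\|_T,\qquad V=\int f^2\,d(P+Q),$$
$$u_j=\|\mu\|_{R_j},\qquad v_j=\|F_j\mu\|_{S_j},\qquad\beta^2=\sum_j2^{-j}v_j^2 .$$
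The $v_j$ are bounded, so $\beta<\infty$. By Lemma A.1(d),
$$\sum_j4^{-j}u_j^2\le C\varepsilon^2.\tag{3}$$

**Step 1: decomposing the square.** Let $\rho_j=(2F_jf_j-f_j^2)\mu$. With $F_{-1}=0$, we have $F_j^2-F_{j-1}^2=2F_jf_j-f_j^2$. Hence, with convergence in total variation,
$$f^2\mu=\sum_{j\ge0}\rho_j,\qquad F_k^2\mu=f^2\mu-\sum_{j>k}\rho_j.\tag{4}$$
Suppose that $G$ is a PSD kernel with $GB_j\preceq\eta^2S_j$. By (2), and because $B_jS_j\preceq e^2R_j$,
$$\|\rho_j\|_G\le2\|F_j\mu\|_{[f_j]G}+\|\mu\|_{[f_j]^2G}\le C\eta\,(\lambda_jv_j+\lambda_j^2u_j).\tag{5}$$
Cauchy–Schwarz and (3) give
$$\sum_j(\lambda_jv_j+\lambda_j^2u_j)\le\beta+C\varepsilon.\tag{6}$$
Take $G=1$ and $\eta=2$, as Lemma A.1(c) allows. Then (4)–(6) yield
$$\Big|\int f^2d\mu\Big|\le C(\beta+\varepsilon).\tag{7}$$

**Step 2: passing from $F_k$ to $F_k^2$.** Apply Lemma A.1(b), Lemma A.2 and Lemma A.1(a), in that order. Since $\tau2^k\le r_k+1\le2^k$,
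$$v_k^2\le3\|\mu\|^2_{[F_k]A_k^{r_k}R_k}\le\frac{Cu_k^2}{\tau2^k}+3\|F_k^2\mu\|^2_{W_kR_k}.$$
Multiply by $2^{-k}$, sum over $k$, and use (3):
$$\beta\le\frac{C\varepsilon}{\sqrt\tau}+\sqrt3\,\Big(\sum_k\|F_k^2\mu\|_{U_k}^2\Big)^{1/2}.\tag{8}$$

**Step 3: closing the estimate.** By (4) and Minkowski's inequality,
$$\Big(\sum_k\|F_k^2\mu\|^2_{U_k}\Big)^{1/2}\le\sup_j\|f^2\mu\|_{U_{<j}}+\sum_{j\ge1}\|\rho_j\|_{U_{<j}} .$$
The measure $f^2\mu$ has total variation at most $V$. So the diagonal bound in Lemma A.3 makes the first term at most $C\sqrt\tau\,V$. For the second term, Lemma A.3 lets us use (5) with $G=U_{<j}$ and $\eta=C\sqrt\tau$. By (6), that term is at most $C\sqrt\tau(\beta+\varepsilon)$. Therefore (8) becomes
$$\beta\le C\varepsilon/\sqrt\tau+C\sqrt\tau\,(V+\beta).$$
For $\tau$ below an absolute constant $\tau_0$, the last $\beta$ can be absorbed on the left. With (7), we obtain
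$$\Big|\int f^2d\mu\Big|\le C\big(\varepsilon/\sqrt\tau+\sqrt\tau\,V\big)\qquad\text{for all }0<\tau\le\tau_0 .$$
Optimizing over $\tau$ bounds the left side by $C(\varepsilon+\sqrt{\varepsilon V})$.

Finally, let $a=\|f\|_{L^2(Q)}$ and $b=\|f\|_{L^2(P)}$. We have shown
$$|a-b|(a+b)\le C\big(\varepsilon+\sqrt\varepsilon\,(a+b)\big).$$
If $a+b>\sqrt\varepsilon$, divide by $a+b$. Otherwise $|a-b|\le\sqrt\varepsilon$ already. This proves (1). The second statement follows from $(x+y)^2\le(1+\gamma)x^2+(1+1/\gamma)y^2$. ∎

*Proof of Corollary 4.2.* The triangle inequality gives
$$\sqrt{\mathcal E(f)}\le\sqrt{\mathcal E(f^*)}+\|f-f^*\|_{L^2(Q)},\qquad\|f-f^*\|_{L^2(\hat P)}\le\sqrt{\hat{\mathcal L}(f)}+\sqrt{\hat{\mathcal L}(f^*)} .$$
Apply (1) to $f-f^*$, $\hat P$ and $Q$. ∎

### A.5 Proof of Theorem 4.3

*Proof.* If $b_n\ge c(n+1)^{-2}$, then $T\preceq CK$. This gives the comparison of MMDs, and Theorem 4.1 shows that $K$ certifies transfer.

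Conversely, suppose that $K$ certifies transfer. Fix $N\ge2$. We construct a pair of domains whose moments of degree below $N$ agree as $d\to\infty$.

*A measure on an interval.* Let $t_0=1-1/N$. Choose distinct $t_1,\dots,t_N\in(0,t_0)$, and put $p(t)=\prod_{i=1}^N(t-t_i)$. Define
$$\nu=\sum_{i=0}^Nw_i\delta_{t_i},\qquad w_i=\frac{p(t_0)}{\prod_{l\ne i}(t_i-t_l)} .$$
Then $w_0=1$, and $\nu$ is $p(t_0)$ times an $N$-th divided difference. So $\int t^nd\nu=0$ for $n<N$. For $n\ge N$,
$$\int t^nd\nu=p(t_0)\,H_{n-N}(t_0,\dots,t_N),$$
where $H_m$ is the complete homogeneous symmetric polynomial of degree $m$. Summing geometric series gives $H_m\le t_0^m\prod_{i\ge1}(1-t_i/t_0)^{-1}$. Since $p(t_0)=t_0^N\prod_{i\ge1}(1-t_i/t_0)$, we get
$$0\le\int t^nd\nu\le t_0^n\qquad(n\ge N).\tag{9}$$

*The function.* Let $f(x)=\varphi(x_1)$, where
$$\varphi(t)=N^{-5/4}p(t)\sum_{n=0}^{N-1}t^n .$$
Because $[x_1^n]\preceq z^n$, Lemma 3.1 gives $\|\sum a_nx_1^n\|_\Theta^2\le C\sum(n+1)^{3/2}a_n^2$ in every dimension. As $t_1,\dots,t_N\to0$, the polynomial $\varphi$ converges coefficientwise to $N^{-5/4}\sum_{N\le n<2N}t^n$. Also $t_0^{2N}\ge1/16$. We can therefore fix $t_1,\dots,t_N$, independently of $d$, so that
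$$\|f\|_\Theta\le C,\qquad\varphi(t_0)\ge N^{-1/4}/32,$$
with $C$ independent of $N$.

*Lifting to the sphere.* Let $\pi_t$ be the uniform probability measure on $\{x\in\mathbb S^{d-1}:x_1=t\}$. The measure $\nu_d=\sum_iw_i\pi_{t_i}$ has total mass zero. Its Jordan decomposition is $\nu_d=M(Q-P)$ for probability measures $P,Q$ and some $M>0$.

The measure $Q$ puts mass $1/M$ on the slice $x_1=t_0$. The measure $P$ is supported on the other slices, where $f=0$. Definition 3.2, multiplied by $M$, gives
$$cN^{-1/2}\le\|\nu_d\|_K\qquad\text{for every }d .$$

For independent $x\sim\pi_t$ and $x'\sim\pi_{t'}$, we have $\langle x,x'\rangle\to tt'$ in probability as $d\to\infty$. The function $K$ is continuous on $[-1,1]$. By (9) and the assumption on $(b_n)$,
$$\lim_{d\to\infty}\|\nu_d\|_K^2=\sum_nb_n\Big(\int t^nd\nu\Big)^2\le Cb_N\sum_{n\ge N}t_0^{2n}\le CNb_N .$$
Hence $b_N\ge cN^{-2}$ for all $N\ge2$. Since $(b_n)$ is almost decreasing, $b_0$ and $b_1$ are positive as well. ∎

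### A.6 Proof of Theorem 4.4

We first record an interpolation inequality. If $K$ and $K'$ have orders $s<s'$, then for probability measures,
$$\mathrm{MMD}_K\le C\,\mathrm{MMD}_{K'}^{\,s/s'}.\tag{10}$$
Indeed, $\|Q-P\|_{z^n}\le2$ for every $n$. Splitting the series at any real $N\ge1$ gives
$$\mathrm{MMD}_K^2\le CN^{s'-s}\,\mathrm{MMD}_{K'}^2+CN^{-s}.$$
If $0<\mathrm{MMD}_{K'}\le1$, take $N=\mathrm{MMD}_{K'}^{-2/s'}$. If $\mathrm{MMD}_{K'}=0$, let $N\to\infty$. The remaining case holds because $\mathrm{MMD}_K$ is bounded.

The lower bound uses finite differences on a circle. Fix integers $q\ge1$ and $N\ge q^2$, and let $h=N^{-1/2}$. Put
$$\xi_l=(\cos lh,\ \sin lh,\ 0,\dots,0),\qquad 0\le l\le q .$$
Let $Q_h$ put mass $2^{1-q}\binom ql$ on each $\xi_l$ with $l$ even. Let $P_h$ do the same for $l$ odd.

**Lemma A.4.** *The following hold with constants depending also on $q$.*

*(a) If $K$ has order $s<q$, then $\mathrm{MMD}_K(P_h,Q_h)\le Ch^s$.*

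*(b) There is $f$ with $\|f\|_\Theta\le1$, $f(\xi_0)\ge c\sqrt h$, and $f(\xi_l)=0$ for $1\le l\le q$.*

*Proof.* (a) Let $Z_n$ be a sum of $n$ independent random signs, so that $\cos^n\phi=\mathbb E\,e^{\mathrm i\phi Z_n}$. Then
$$\|Q_h-P_h\|^2_{z^n}=4^{1-q}\,\mathbb E\big|1-e^{\mathrm ihZ_n}\big|^{2q}\le C\min\{1,(n/N)^q\},$$
using $\mathbb EZ_n^{2q}\le Cn^q$. Summing against $(n+1)^{-1-s}$ gives at most $CN^{-s}$.

(b) Consider
$$f_0(x)=N^{-5/4}\sum_{N\le n<2N}x_1^n\;\prod_{l=1}^q\Big(1-\frac{x_2}{\sin lh}\Big).$$
It vanishes at $\xi_1,\dots,\xi_q$ and equals $\sqrt h$ at $\xi_0$. Since $\sin lh\ge h/2$, it is a linear combination, with bounded coefficients, of the functions
$$\psi_p=N^{-5/4}\sum_{N\le n<2N}N^{p/2}x_1^nx_2^p,\qquad0\le p\le q .$$
Expanding $z=[x_1]+[x_2]+\cdots$ shows that $\binom{n+p}p[x_1^nx_2^p]\preceq z^{n+p}$. Also $\binom{n+p}p\ge N^p/p!$. By Lemma 3.1,
$$\|\psi_p\|_\Theta^2\le CN^{-5/2}\sum_{N\le n<2N}(n+p+1)^{3/2}\le C .$$
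Take $f$ to be a small constant multiple of $f_0$. ∎

*Proof of Theorem 4.4.* We have $\mathrm{MMD}_T\le C\,\mathrm{MMD}_K^{\min\{1,1/s\}}$. For $s\le1$ this holds because $T\preceq CK$, and for $s>1$ it is (10). Combining it with (1) proves the first claim.

For the upper bound on $\mathfrak R_{K,d}$, let the learner return any $\hat f$ in the unit ball that agrees with $f^*$ on the support of $P$. Apply the first claim to $\hat f-f^*$.

For the lower bound, suppose that $\|f\|_\Theta\le1$ and that $f$ vanishes on the support of $P$. The labeling functions $f$ and $-f$ give the learner identical data. For one of them, its error is at least $\mathbb E_Qf^2$.

If $s>1$, fix an integer $q>s$. Choose the least $N\ge q^2$ for which the bound in Lemma A.4(a) is at most $\varepsilon$. Then $h\asymp\varepsilon^{1/s}$, and Lemma A.4(b) gives $\mathbb E_{Q_h}f^2\ge ch$.

If $s\le1$, fix $q=2$ and $N=4$. Use $P=P_h$ and $Q=(1-c\varepsilon)P_h+c\varepsilon Q_h$. For a small constant $c$, the MMD is at most $\varepsilon$, while $\mathbb E_Qf^2\ge c'\varepsilon$. ∎

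### A.7 Proofs of Propositions 4.5 and 5.1

*Proof of Proposition 4.5.* The convolution of $(n+1)^{-3/2}$ with itself is $O((n+1)^{-3/2})$. Hence $\Theta^2\preceq C\Theta$, and so $\|g^2\|_\Theta\le C\|g\|_\Theta^2$. This gives the upper bound.

For the lower bound, let $\mu=Q-P$. Choose $g$ with $\|g\|_\Theta\le1$ and $\int g\,d\mu=\mathrm{MMD}_\Theta$. Since $\mu$ has total mass zero,
$$\int(1+\lambda g)^2d\mu\ge(2\lambda-C\lambda^2)\,\mathrm{MMD}_\Theta .$$
Fix a small $\lambda>0$ and normalize $1+\lambda g$, whose norm is bounded by a constant. ∎

*Proof of Proposition 5.1.* The two general inequalities follow from (10) and $T\preceq C\Theta$.

(a) Take $q=2$ and $N=M^2$ in Lemma A.4. Part (a) of that lemma gives $\mathrm{MMD}_\Theta\le C\sqrt h$ and $\mathrm{MMD}_T\le Ch$. Testing with the function in part (b) gives $\mathrm{MMD}_\Theta\ge c\sqrt h$. Then (10) gives $\mathrm{MMD}_T\ge ch$.

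(b) Place a copy of this pair in each of $M$ mutually orthogonal planes of $\mathbb R^{2M}$, and average the copies. Between different planes, every dot-product kernel is constant, and each copy of $Q_h-P_h$ has total mass zero. So the cross terms vanish, and both MMDs are divided by exactly $\sqrt M$.

Finally, the two supports are at distance $\asymp h$, and coupling within each plane moves mass by at most $h$. Hence $W_1\asymp h$. ∎
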